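# Optimal Bloom Filter Replacements That Merge Word by Word

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper considers approximate membership data structures that, like the Bloom filter, can be merged one memory word at a time. Constant-time replacements based on hash tables give up this property. We determine its price, asymptotically in the word length $w$, when the set size $n$ and the universe are large. Let $\varepsilon$ be the false positive rate. In a *union filter*, each word of the filter for $S\cup T$ is a function of the corresponding words for $S$ and $T$.

- In a union filter of $O(n\log(1/\varepsilon))$ bits, a key affects $\Omega(\log(1/\varepsilon)/\sqrt w)$ words on average, however lookups are performed. For $\log(1/\varepsilon)\ge\sqrt w$ this is tight, even for space $(1+\delta)n\log(1/\varepsilon)$ with any constant $\delta>0$.
- We find the trade-off between space and affected words, including its leading constant.
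- We also find it for linear filters, which support deletions, provided that lookups test words separately and $\log n=o(w)$. When accesses are scarce, deletions asymptotically square the space overhead factor.
- If each operation uses one hashed word, both lower bounds hold without algebraic assumptions, for filters that support update sequences of any length.

The main technical ingredient is a reduction from a whole filter to a single word under a random load.

## 1 Introduction

A filter stores a set $S$ of at most $n$ keys from a universe $U=[u]$. It accepts every key of $S$, and any other key with probability at most $\varepsilon$. For large universes this takes about $n\log(1/\varepsilon)$ bits [4], where $\log$ has base 2. A Bloom filter [3] uses a factor $\log e$ more, and makes $\log(1/\varepsilon)$ memory accesses per operation.

Pagh, Pagh and Rao [14] removed both defects. Their structure uses $(1+o(1))n\log(1/\varepsilon)+O(n+w)$ bits, has constant lookup time and constant amortized expected update time, and supports deletions. The linear term was later made optimal for a wide range of $\varepsilon=o(1)$ [2, 12].

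These replacements are hash tables, in which the place of a key depends on the other keys. In a Bloom filter every word evolves on its own. This has several benefits:

1. **Unions.** Filters of overlapping sets are merged by a word-wise OR.
2. **Blind updates.** An insertion is one atomic operation on each of a fixed list of words. These operations may be reordered or repeated.
3. **Linearity.** With counters in place of bits [7], filters can be added and subtracted.

We ask whether these benefits are compatible with near-optimal space and a cost independent of $\varepsilon$.

Blocked Bloom filters [15, 16] save accesses by setting several bits in each word. They already give the right order of magnitude in our upper bounds, but with a space factor above $\log e$. TinySet [6] saves space by shortening fingerprints as a block fills up. We know of no matching lower bounds. Those of [12] concern the linear term in the space, and the cell probe bound of [10] permits constant time with $O(n)$ redundant bits. The sparse linear sketches of [8, 11] are designed for decoding the whole set rather than for worst case lookups.

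**The model.** A filter has a random seed, which is not counted as space, and $M$ words of $w$ bits. A word may be a machine word or a cache line. Computation is free. Word $i$ holds $\phi_i(S)$, and a key $x$ *touches* it if $\phi_i(\{x\})\ne\phi_i(\emptyset)$. Every key touches at most $t$ words. All maps below may depend on the seed.

- A *union filter* has operations $\circ_i$ such that $\phi_i(S\cup T)=\phi_i(S)\circ_i\phi_i(T)$ whenever $|S\cup T|\le n$. Its lookups may read the whole memory.
- In a *linear filter*, word $i$ lies in an abelian group of order at most $2^w$, and $\phi_i(S)=\sum_{x\in S}\phi_i(\{x\})$. There are no false negatives on multisets of size at most $n$. The bound $\varepsilon$ is required only for sets. The filter *tests words separately* if it accepts $x$ exactly when every word passes a test that depends only on $x$ and on that word.

Put $\ell=\ln(1/\varepsilon)$ and $B=w\ln2$. The exact results concern parameters, with $t\ge1$ an integer, such that

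$$w\to\infty,\qquad n/\ell\to\infty,\qquad u\ge n^2/\varepsilon,\qquad \frac{\ell}{t\sqrt B}\to\rho\in(0,\infty).\tag{1}$$

Define two increasing functions of $\rho$ through a parameter $z>0$:

$$\rho=\frac{2z-1+e^{-z}}{\sqrt z},\qquad s_\cup(\rho)=\frac{ze^z}{2z-1+e^{-z}};$$

$$\rho=\frac{2(z-1+e^{-z})}{\sqrt{2z-1+e^{-2z}}},\qquad s_+(\rho)=\frac{e^z(2z-1+e^{-2z})}{4(z-1+e^{-z})}.$$

Our main result is the following.

**Theorem 1.1.** *Under (1), the least space of a union filter is $(s_\cup(\rho)+o(1))\,n\log(1/\varepsilon)$ bits. Moreover:*

- *The lower bound holds even if $t$ only bounds the number of touched words on average over keys and seeds.*
- *In the upper bound, lookups read $t$ words, and the hash functions are explicit and take $O(t(w+\sqrt w\log u))$ bits.*

**Theorem 1.2.** *Under (1), a linear filter that tests words separately needs $(s_+(\rho)-o(1))\,n\log(1/\varepsilon)$ bits. If $\log n=o(w)$, this is attained up to a factor $1+o(1)$, with explicit hash functions and lookups that read $t$ words.*

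The two curves compare as follows.

| | $\rho\to0$ | $\rho=1$ | $\rho\to\infty$ |
|---|---|---|---|
| $s_\cup$ | $1+\rho^2/2+O(\rho^4)$ | $\approx1.49$ | $e^{(1/4+o(1))\rho^2}$ |
| $s_+$ | $1+\frac{2\sqrt2}{3}\rho+O(\rho^2)$ | $\approx3.13$ | $e^{(1/2+o(1))\rho^2}$ |

Since $s_\cup$ is unbounded, and a filter that is valid for $t$ is valid for every larger $t$, space $O(n\log(1/\varepsilon))$ forces $t=\Omega(\log(1/\varepsilon)/\sqrt w)$. Since $s_\cup$ tends to 1 at zero, this order of $t$ suffices for a space factor $1+\delta$ when $\log(1/\varepsilon)\ge\sqrt w$. For example, let $w=\Theta(\log n)$ and $\varepsilon=n^{-\Theta(1)}$. A Bloom filter makes $\Theta(\log n)$ accesses, the structure of [14] makes $O(1)$, and the answer for union filters is $\Theta(\sqrt{\log n})$.

The remaining results relax the model. The first allows lookups to combine words, for instance by peeling, provided that the words are evenly loaded.

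**Theorem 1.3.** *Fix $C$. Let $\varepsilon$ be small enough, $n\ge\ell^4$, $u\ge n^2/\varepsilon$ and $t\ge1$. Suppose that for every seed, word $i$ is a function of $S\cap U_i$ for some set $U_i$ of at most $2tu/M$ keys. If the filter uses at most $Cn\log(1/\varepsilon)$ bits and every lookup adaptively reads at most $q$ words, then $tqw=\Omega(\log^2(1/\varepsilon))$.*

The second determines what can be done with one cache miss. A *one-access filter* hashes each key to one word, and all operations on the key use only that word. The contents may depend on the history in any way. The guarantees must hold after update sequences of any length (see Section 5.2).

**Theorem 1.4.** *Under (1) with $t=1$, the least space of a one-access filter supporting insertions is $(s_\cup(\rho)+o(1))\,n\log(1/\varepsilon)$ bits. With deletions as well, and $\log n=o(w)$, it is $(s_+(\rho)+o(1))\,n\log(1/\varepsilon)$ bits.*

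Section 2 reduces the lower bounds to a question about one word, which Section 3 answers. Section 4 gives the matching data structures. Theorems 1.3 and 1.4 are shown in Section 5.

## 2 From filters to single words

Consider a union filter, or a linear filter that tests words separately. Let $\lambda=n-n^{2/3}\ell^{1/3}=(1-o(1))n$. Let $X$ be a sequence of $\mathrm{Po}(\lambda)$ independent uniform keys, where Po denotes the Poisson distribution, and let $x$ be one more uniform key.

By a Chernoff bound, $\Pr[|X|\ge n-c\ell]\le\varepsilon$ for any constant $c$ and large $w$. A repeated key in $X$ has probability at most $\lambda^2/u\le\varepsilon$, and so does the event $x\in X$. Call $X$ *legal* if it is a set of fewer than $n$ keys. With probability at least $1-4\varepsilon$, $X$ is legal and its filter rejects $x$.

Fix the seed. Let $U_i$ be the set of keys touching word $i$, and let $b_i=\lambda|U_i|/u$ be the *load* of that word. Words of load zero contribute nothing to the sums below.

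A $j$-tuple $T$ over $U_i$ *hides* $x$ if $\phi_i(T)=\phi_i(T')$ for some $j$-tuple $T'$ over $U_i$ that contains $x$. Let $p_{ij}(x)$ be the probability that a uniform $j$-tuple hides $x$, and define

$$g_{ij}=\mathbb E_{x\in U_i}\ln\frac1{p_{ij}(x)},\qquad E_i=\min_{1\le j\le n}\Big(g_{ij}+\ln\frac1{\Pr[\mathrm{Po}(b_i)\ge j]}\Big).$$

The number $E_i$ bounds the evidence that word $i$ can supply against a key. The next lemma says that the words together supply at most the sum.

**Lemma 2.1.** *With the expectation taken over the seed,*

$$\ell-\ln4\le\frac1\lambda\,\mathbb E\sum_i b_iE_i.\tag{2}$$

*Proof.* Let $A_i(x)$ be the event that some sub-multiset of $X$, of size at most $n$, hides $x$ in word $i$. Suppose that $X$ is legal and $A_i(x)$ holds for every word that $x$ touches. We show that $x$ is accepted.

In a union filter, if $T\subseteq X$ hides $x$, then

$$\phi_i(T\cup\{x\})=\phi_i(T')\circ_i\phi_i(\{x\})=\phi_i(T')=\phi_i(T).$$

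Merging both sides with $\phi_i(X)$ gives $\phi_i(X\cup\{x\})=\phi_i(X)$. The same holds for untouched words, because there $\phi_i(\{x\})=\phi_i(\emptyset)$. So $X$ and $X\cup\{x\}$ have the same memory, and any lookup algorithm must accept $x$.

In a linear filter, the multiset $X-T+T'$ contains $x$ and agrees with $X$ on word $i$. For an untouched word, $X+\{x\}$ has this property. Hence every word passes its test.

The multiplicities of the keys in $X$ are independent, and each $A_i(x)$ is increasing in them. Harris's inequality [9] states that an intersection of increasing events in independent variables has probability at least the product of their probabilities. Therefore

$$4\varepsilon\ge\mathbb E_{\text{seed},\,x}\prod_{i:\,x\in U_i}\Pr_X[A_i(x)].$$

Looking at the first $j$ keys of $X$ in $U_i$ gives $\Pr[A_i(x)]\ge\Pr[\mathrm{Po}(b_i)\ge j]\,p_{ij}(x)$. Choose the minimizing $j$ for each word and apply Jensen's inequality. ∎

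For one-bit words combined by OR, this use of positive correlation is known from group testing [13].

## 3 The information in one word

We measure entropy in natural units, so a word has entropy at most $B$.

**Lemma 3.1.** *For $j\le n$ we have $g_{ij}\le B/j$. In a linear filter we even have $g_{i1}+\dots+g_{ij}\le B$.*

*Proof.* Let $x_1,x_2,\dots$ be independent and uniform in $U_i$, and let $F_j=\phi_i(x_1,\dots,x_j)$. Given $x_j=x$, the value $F_j$ lies in a set whose unconditional probability is $p_{ij}(x)$. The relative entropy of the conditional law from the unconditional one is thus at least $\ln(1/p_{ij}(x))$. Averaging gives $g_{ij}\le I(F_j;x_j)$.

By independence and symmetry, $j\,I(F_j;x_j)\le H(F_j)\le B$. In a group, $H(F_j\mid x_j)=H(F_{j-1})$. Then $I(F_j;x_j)=H(F_j)-H(F_{j-1})$, and the sum telescopes. ∎

The second bound is a form of an idea in [12]: a decoder who knows some of the keys can delete them and then learn more about the others.

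Let $D_b(y)=y\ln(y/b)-y+b$ for $y>b$, and $D_b(y)=0$ otherwise. Note that $D_{cb}(cy)=cD_b(y)$. For an integer $1\le j\le b$ we have $\Pr[\mathrm{Po}(b)\ge j]\ge1/2$. With Stirling's formula for $j>b$, this gives

$$\ln(1/\Pr[\mathrm{Po}(b)\ge j])\le D_b(j)+1+\ln j.\tag{3}$$

We measure loads in units of $\sqrt B$ and define

$$r_\cup(\beta)=\min_{y>0}\Big(\frac1y+D_\beta(y)\Big),\qquad r_+(\beta)=\min_{y>0}\frac1y\Big(1+\int_0^yD_\beta(v)\,dv\Big).$$

These functions have a simple meaning. To reach error exponent $r$, a word that happens to receive $y$ keys needs precision $r-D_\beta(y)$ for each of them. With unions it pays for the largest rectangle under this curve. With deletions it pays for the whole area under the curve.

From here on, $r$ and $s$ carry the subscript of the filter under discussion, and $\Phi(\beta)=\beta r(\beta)$.

**Lemma 3.2.** *The function $r$ decreases continuously and strictly from $\infty$ to $0$. The function $\Phi$ is concave and increases from $0$ to $1$. Finally, $s(r(\beta))=1/\Phi(\beta)$.*

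*Proof.* Each minimum is attained at the unique stationary point $y=\beta e^z$, where $z>0$. For $r_\cup$, stationarity means $y=z^{-1/2}$. For $r_+$ it means

$$r_+(\beta)=D_\beta(y),\qquad\text{or equivalently}\qquad\int_0^y\big(D_\beta(y)-D_\beta(v)\big)\,dv=1,\tag{4}$$

which gives $y=2(2z-1+e^{-2z})^{-1/2}$. In both cases $\beta=ye^{-z}$ falls from $\infty$ to $0$ as $z$ grows. Substitution yields the formulas of Section 1 for $\rho=r(\beta)$ and $s=1/\Phi(\beta)$, and with them the stated limits.

Differentiating at the minimizer gives $r_\cup'=1-y/\beta<0$ and $r_+'=-(y-\beta)^2/(2\beta y)<0$. Hence

$$\Phi_\cup'(\beta)=2\sqrt z\cdot\frac1z\int_0^z(1-e^{-v})\,dv,\qquad \Phi_+'(\beta)=zy\cdot\frac1z\int_0^z(1-e^{-v})^2\,dv.$$

In the second formula, $(zy)^{-2}=\int_0^1(1-v)e^{-2zv}\,dv$. All factors are therefore positive and increasing in $z$. So $\Phi'$ is positive and decreasing in $\beta$. ∎

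**Lemma 3.3.** *Uniformly over all filters, seeds and words,*

$$b_iE_i\le B\big(\Phi(b_i/\sqrt B)+o(1)\big)+b_i.$$

*Proof.* Write $b_i=\beta\sqrt B$ and fix constants $\beta_0<1<\beta_1$.

Suppose $\beta_0\le\beta\le\beta_1$. The minimizer $y$ then stays in a compact subset of $(0,\infty)$. Let $j=\lceil y\sqrt B\rceil$, which is at most $n$ by (1). For a union filter, Lemma 3.1 and (3) give

$$E_i\le B/j+D_{b_i}(j)+O(\log B).$$

For a linear filter, average over the choices $1,\dots,j$ in the definition of $E_i$ to get

$$E_i\le\frac1j\Big(B+\sum_{k\le j}D_{b_i}(k)\Big)+O(\log B).$$

In either case $E_i\le(r(\beta)+o(1))\sqrt B$, as required.

For the other loads we use only $g_{ij}\le B/j$. If $\beta<\beta_0$, taking $j=\lceil\sqrt B\rceil$ gives $b_iE_i\le B\cdot O(\beta\ln(2/\beta))+o(B)$. If $\beta>\beta_1$, taking $j=\lfloor b_i\rfloor$ gives $b_iE_i\le(1+o(1))B+b_i\ln2$. Since $\Phi(\beta_1)\to1$ as $\beta_1\to\infty$, the errors in these two ranges are arbitrarily small multiples of $B$ for suitable $\beta_0$ and $\beta_1$. ∎

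We can now show the lower bounds of Theorems 1.1 and 1.2. Suppose that infinitely often $MB\le s'n\ell$, for a constant $s'<s(\rho)$. By adding unused words we may assume $MB=(s'+o(1))n\ell$. We have $\mathbb E\sum_ib_i\le\lambda t$. So (2), Lemma 3.3, and the concavity and monotonicity of $\Phi$ give

$$\ell-\ln4\le\frac{MB}\lambda\Big(\Phi\Big(\frac{\lambda t}{M\sqrt B}\Big)+o(1)\Big)+t.$$

Here $t=o(\ell)$, and the argument of $\Phi$ tends to $\beta'=1/(s'\rho)$. Dividing by $\ell$ yields $1\le s'\Phi(\beta')=r(\beta')/\rho$. But by Lemma 3.2, $\rho=r(\beta)$ for $\beta=1/(s(\rho)\rho)<\beta'$. This contradicts the strict decrease of $r$.

## 4 From single words to filters

Fix $\beta$ with $r(\beta)>\rho$, and put $b=\beta\sqrt B$ and $E=r(\beta)\sqrt B$. The filter consists of $t$ tables of $m=\lceil n/b\rceil$ words, with independent hash functions. A key is stored in one word of each table, and is accepted if it passes the test in all $t$ words.

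We will show that a table errs with probability at most $e^{-E+o(\sqrt B)}$. The product over the tables is then at most $\varepsilon$. The space is $(1+o(1))\,n\log(1/\varepsilon)/(\beta\rho)$ bits, and $1/(\beta\rho)$ tends to $s(\rho)$ as $r(\beta)$ tends to $\rho$.

Let $y_0>\beta$ solve $D_\beta(y_0)=r(\beta)$, and let $J=\lceil y_0\sqrt B\rceil$. Addresses come from a random polynomial of degree at most $J$, over a prime field of size $\Theta(uw)$, reduced modulo $m$. They are $(J+1)$-wise independent, and uniform up to a factor $1+o(1)$.

Fix $S$ and $x\notin S$, and let $N$ be the number of keys of $S$ in the word of $x$. We bound its tail by factorial moments, as in [17]. For $b<j\le J$ and $k=j-\lceil b\rceil$,

$$\Pr[N\ge j]\le\frac{\mathbb E\binom Nk}{\binom jk}\le(1+o(1))^k\prod_{h=\lceil b\rceil+1}^{j}\frac bh\le e^{-D_b(j)+o(\sqrt B)}.$$

The final bound is trivial for $j\le b$. In particular, $\Pr[N\ge J]\le e^{-E+o(\sqrt B)}$. An empty word will reject every key. Summing over $j$, it thus suffices to design a word whose error probability $\pi_j$ with $j$ keys satisfies

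$$\pi_j\le e^{-E+D_b(j)+o(\sqrt B)}\qquad(1\le j<J).\tag{5}$$

The randomness used inside the words is independent of the addresses.

**A word for unions.** We use shrinking fingerprints, as TinySet does [6], with a rule that makes the result independent of the history. Every key has a pairwise independent $w$-bit fingerprint. Let $P_k$ be the set of $k$-bit prefixes of the fingerprints in the word, and let $w'=w-2\lceil\log(w+1)\rceil$. Take the largest $k\le w'$ with $k|P_k|\le w'$. The word stores $k$, $|P_k|$ and the sorted list $P_k$. A key passes if its prefix is listed.

The product $k|P_k|$ cannot decrease when $k$ grows or when keys are added. So the prefix length for $S\cup T$ is at most the lengths for $S$ and for $T$. To merge two words, cut both lists to the shorter prefix length, take their union, and shorten the prefixes until the list fits. The result is exactly the word for $S\cup T$.

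With $j$ keys we have $k\ge\lfloor w'/j\rfloor$. Hence

$$\pi_j\le j\,2^{-\lfloor w'/j\rfloor}\le e^{-B/j+O(\log w)}.$$

By the definition of $r_\cup$ we have $B/j+D_b(j)\ge E$, so (5) holds. This completes the proof of Theorem 1.1.

**A word for sums.** Shortening fingerprints cannot be undone by a deletion. We therefore protect successive digits of a fingerprint up to successively smaller loads, in the spirit of priority encoding [1].

Let $K=\lceil B^{1/8}\rceil$ and $R=\lceil e^{E/K}\rceil$. Take a Carter–Wegman function [5]

$$f(x)=((ax+c)\bmod p)\bmod R^K,$$

with $p\ge\max(u,R^K)$ prime and $a\ne0$. Put $f_k(x)=f(x)\bmod R^k$. Distinct keys collide under $f_k$ with probability at most $R^{-k}$.

For $k=1,\dots,K$, let $j_k$ be the largest integer with $D_b(j_k)\le E-(k-1)E/K$. Choose a prime $p_k$ between $R^{j_k+2K}$ and $2R^{j_k+2K}$, and a uniform $\alpha_k\in\mathbb Z_{p_k}$. The word stores the number of its keys modulo $n+1$, and the $K$ sums

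$$\sum_{y\text{ in the word}}\alpha_k^{f_k(y)}\bmod p_k.$$

This is linear in the stored multiset. A key $x$ passes if some multiset of fingerprints has the stored size, contains $f(x)$, and gives the stored sums. There are no false negatives. The test is an exhaustive search, but it makes no further memory access.

We first bound the size. The area under the positive part of $E-D_b(\cdot)$ is $B$, by (4). Rectangles of height $E/K$ and widths $j_2,\dots,j_K$ can be stacked under this curve. So $\sum_kj_kE/K\le B+JE/K=(1+o(1))B$. The natural logarithm of the group order is at most

$$\ln(n+1)+\sum_k\big((j_k+2K)\ln R+\ln2\big)\le(1+o(1))B,$$

where we use $\log n=o(w)$. To fit in $w$ bits, run the construction with word length $(1-\delta)w$ and let $\delta$ tend to zero.

We next bound the error. Suppose the word holds $j<J$ keys, and let $\kappa$ be the number of indices with $j_k\ge j$. These are the first $\kappa$ indices, and $R^{-\kappa}\le e^{-E+D_b(j)}$.

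Fix $f$ and $k\le\kappa$. At most $R^j$ multisets of $j$ residues modulo $R^k$ reduce to the true multiset modulo $R^{k-1}$. A wrong one gives the stored $k$th sum only if $\alpha_k$ is a root of a certain polynomial of degree less than $R^K$. This polynomial is nonzero modulo $p_k$, since its integer coefficients are not all zero and have absolute value at most $j<p_k$. So some wrong multiset matches with probability at most $R^{j+K}/p_k\le e^{-E}$.

If this happens for no $k\le\kappa$, then by induction every multiset that matches the word is correct modulo $R^\kappa$. In that case $x$ passes only by colliding with a stored key under $f_\kappa$. Thus $\pi_j\le Ke^{-E}+jR^{-\kappa}$, which gives (5). This completes the proof of Theorem 1.2.

## 5 On two relaxations of the model

We need the counting bound of [4] in the following form. Suppose that $N$-tuples over a set $V$ are mapped to at most $Q$ states, and that each state accepts all keys of its tuples. A state that has probability $p$ under a uniform tuple accepts at least a fraction $p^{1/N}$ of $V$. By convexity,

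$$\mathbb E[\text{accepted fraction of }V]\ge\sum p^{1+1/N}\ge Q^{-1/N}.\tag{6}$$

### 5.1 Lookups that combine words

We show Theorem 1.3. The idea is that a filter overloaded by a constant factor makes many errors, while a short lookup cannot tell this overload from local bad luck.

We may assume $q\le\ell^2$. In this subsection let $\lambda=n/2$. The total load of any $q$ words is at most $\Lambda=tqn/M$. Applying (6) with $N=n$ gives $MB\ge n(\ell-\ln2)$. It therefore suffices to show $\Lambda=\Omega(\ell)$, and we may assume $\Lambda\le\ell$.

Let $\Pr_c$ refer to the following experiment. Draw $\mathrm{Po}(c\lambda)$ uniform keys $X$. Fill each word as prescribed by the set $X\cap U_i$, or with zeros if this set has more than $n$ keys. Then run the lookup of a uniform key for at most $q$ probes. As in Section 2, $\Pr_1[\text{accept}]\le3\varepsilon$.

Choose a constant $K\ge2$ with $5C(1+\ln K)/K\le1/2$, and put $p=e^{-5C\ell/K}$. Call $X$ *good* if no $U_i$ receives more than $(n-1)/q$ draws. Under $\Pr_K$ this fails with probability at most $Me^{-(n-1)/q}\le\varepsilon$.

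If $X$ is good, every $x\in X$ is accepted. Indeed, $x$ and the keys in the words read form a set of size at most $n$ on which the lookup runs in the same way.

Give all other $X$ one extra state that accepts everything. Apply (6) for each length $N\ge Kn/4$, with $Q=e^{MB}+1$. These lengths have probability at least $1/2$. For small $\varepsilon$ we get

$$\Pr_K[\text{accept}]\ge\tfrac12e^{-4C\ell/K-1}-\varepsilon\ge2p.$$

Now fix the seed and the query. A *trace* consists of the words read, together with the multiplicities in $X$ of all keys in the union $V$ of their sets $U_i$. The trace determines the answer, and whether it occurs depends only on the multiplicities in $V$. A trace with $k$ draws in $V$ therefore satisfies

$$\Pr_c[\text{trace}]=c^k\,e^{-(c-1)\lambda|V|/u}\Pr_1[\text{trace}].$$

Since $\lambda|V|/u\le\Lambda$, it follows that

$$\Pr_K[\text{trace}]\le e^{2K\Lambda-k}\Pr_{eK}[\text{trace}],\qquad \Pr_1[\text{trace}]\ge K^{-k}\Pr_K[\text{trace}].$$

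Let $k_0=2K\Lambda+\ln(1/p)$. By the first inequality, traces with $k>k_0$ have total probability at most $p$ under $\Pr_K$. By the second, $3\varepsilon\ge pK^{-k_0}$. Taking logarithms gives $\ell-\ln3\le\ell/2+2K\Lambda\ln K$. Hence $\Lambda=\Omega(\ell)$, which proves Theorem 1.3.

### 5.2 Arbitrary one-access filters

In a one-access filter the seed partitions the universe into sets $U_i$. An update of a key in $U_i$ rewrites word $i$ as a function of the seed, the operation, the key and the old contents. A lookup reads only that word.

Consider any fixed sequence of updates that deletes only keys that are present and keeps at most $n$ keys, counted with multiplicity as in [14]. We require that there are no false negatives. If the final multiset is a set, we also require false positive probability at most $\varepsilon$.

The upper bounds of Theorem 1.4 are the case $t=1$ of Section 4. For the lower bounds, take $\lambda$ and $b_i$ as in Section 2. We use a constant number of random update sequences. Each stays within capacity and ends in a set with probability $1-O(\varepsilon)$. When it does not, we count every key as accepted.

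Redefine $E_i$ so that $e^{-E_i}$ is the largest, over these sequences, of the expected fraction of $U_i$ accepted at the end. Then $\mathbb E\sum_i(b_i/\lambda)e^{-E_i}=O(\varepsilon)$. Since $\sum_ib_i=\lambda$, Jensen's inequality gives (2) with $O(1)$ in place of $\ln4$. It remains to establish Lemma 3.3, where an arbitrarily small constant in place of $o(1)$ is enough.

The first sequence simply inserts $X$. By (6),

$$E_i\le B/j+\ln(1/\Pr[\mathrm{Po}(b_i)\ge j])$$

for every $j\le n$. This settles the case without deletions. With deletions, it settles the loads $b_i=\beta\sqrt B$ with $\beta\notin[\beta_0,\beta_1]$.

For the remaining loads we hide a temporary overload among many similar episodes. This adapts the obfuscation idea of [12]. Fix a small $\delta>0$ and let $\Delta=\lceil\delta\sqrt B\rceil$. Let $K$ be a constant such that $K\delta$ exceeds the minimizer $y$ of $r_+(\beta)$ for all $\beta\in[\beta_0,\beta_1]$.

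Put $R_K=0$. For $k=K-1,\dots,1$, a *$k$-round* inserts $\Delta$ uniform keys, performs $R_{k+1}$ independent $(k+1)$-rounds, and then deletes those $\Delta$ keys. It is uniformly distributed over a finite set of outcomes. Let $R_k$ be the number of these outcomes.

There is one sequence for each $k\le K$ and each $\gamma$ in a grid on $(0,1]$ that contains 1 and has spacing at most $\delta/\beta_1$. It inserts $k$ batches of $\mathrm{Po}(\gamma\lambda/k)$ uniform keys. After batch $h<k$ it performs a number of $h$-rounds chosen uniformly from $\{0,\dots,R_h-1\}$. After batch $k$ it performs $R_k$ $k$-rounds. The rounds add at most $K\Delta=O(\ell)$ keys at any time.

Condition on every batch having exactly $\Delta$ keys in $U_i$, and discard the other keys of the batches, which word $i$ does not see. The resulting law $P_k$ does not depend on $\gamma$. Let $a_k$ be the expected fraction of $U_i$ accepted under $P_k$.

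If $k\Delta\ge b_i$, take $\gamma=1$. Otherwise take $\gamma$ with $0\le\gamma b_i-k\Delta\le\delta\sqrt B$. Estimating the probability of the conditioning by Stirling's formula gives

$$E_i\le\ln(1/a_k)+D_{b_i}(k\Delta)+\delta\sqrt B+O(\log B).\tag{7}$$

**Lemma 5.1.** $\Delta\sum_{k=1}^K\ln(1/a_k)\le B+K\Delta\ln2$.

*Proof.* Draw a history from $P_K$, with batches $X_1,\dots,X_K\in U_i^\Delta$ and final word $F$. For $k\le K$, continue it as follows. For $h=K-1,\dots,k$, delete $X_{h+1}$. This completes a special $h$-round that began with the insertion of $X_{h+1}$. Then perform ordinary $h$-rounds until $R_h$ rounds in all, including the special one, have followed $X_h$.

Let $Q_k$ be the law of this history and $F_k$ the resulting word. Let $a(F_k)$ be the fraction of $U_i$ that $F_k$ accepts.

Let $Z$ be all the randomness other than the batches. Then $F_k$ is a function of $F$, $Z$ and $X_{k+1},\dots,X_K$, and it accepts all keys of $X_k$. By independence and the chain rule,

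$$B\ge\sum_kI(F;X_k\mid X_{k+1},\dots,X_K,Z)\ge\sum_kI(F_k;X_k)\ge\Delta\sum_k\mathbb E_{Q_k}\ln\frac1{a(F_k)}.$$

We have $Q_K=P_K$. For $k<K$, the law $Q_k$ arises from $P_k$ by replacing one of the last $R_k$ rounds, at a uniform position, by an independent special round. Let $\psi$ be the density of a special round with respect to an ordinary one. Then $\mathbb E\psi=1$ and $\mathbb E\psi^2\le R_k$, because there are $R_k$ equally likely outcomes.

The density of $Q_k$ with respect to $P_k$ is an average of $R_k$ independent copies of $\psi$. Its second moment is thus at most 2, and $\mathrm{KL}(Q_k\|P_k)\le\ln2$. Jensen's inequality now gives

$$\mathbb E_{Q_k}\ln(1/a(F_k))\ge\ln(1/a_k)-\mathrm{KL}(Q_k\|P_k)\ge\ln(1/a_k)-\ln2.\qquad∎$$

Average (7) over $k\le\lceil y/\delta\rceil$ and apply Lemma 5.1, whose terms are all nonnegative. The result is $E_i\le(r_+(\beta)+O(\delta)+o(1))\sqrt B$, where the constant in $O(\delta)$ depends only on $\beta_0$ and $\beta_1$. Since $\delta$ is arbitrary, the argument at the end of Section 3 proves Theorem 1.4.

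## 6 Conclusion

We have determined, for growing word length, how well a filter can do if it keeps the word-by-word unions of the Bloom filter. The factor $\log e$ in the space can be removed, and the number of accesses can be divided by $\Theta(\sqrt w)$, but the dependence on $\varepsilon$ remains. For filters that use one word per operation, deletions change the leading term of the space, whereas for unrestricted filters they cost only $O(n)$ bits.

Two questions about linear filters are left open. The first is whether the bound $t=\Omega(\log(1/\varepsilon)/\sqrt w)$, for lookups and updates of worst case cost $t$, holds with neither separate tests nor evenly loaded words. The second is whether the curve $s_+$ can be attained with word tests that take constant time on a RAM.
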